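\documentclass[a4paper]{amsart}

\usepackage{amsmath,amssymb,amsfonts}

\def\diag{\mathrm{diag}}
\def\dist{\mathrm{dist}}
\def\vol{\mathrm{vol}}
\def\spanl{\mathrm{span}}
\def\la{\lambda}
\def\eps{\varepsilon}
\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\cD{\mathcal D}
\def\cS{\mathcal S}
\def\cU{\mathcal U}
\def\cX{\mathcal X}
\def\cY{\mathcal Y}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Cluster robustness with one residual per step]
{Cluster robustness of thick-restart preconditioned eigensolvers
with one residual per step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Davidson method, thick restart, preconditioning, Ritz values,
cluster robustness}

\begin{abstract}
Block preconditioned gradient eigensolvers converge at rates governed by the
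$(s{+}1)$th eigenvalue, at the price of $s$ preconditioned residuals per step.
We show that it suffices to retain $s$ Ritz vectors and to precondition the
residual of one of them, as in the thick-restart Davidson method. The other
Ritz vectors need not converge. The preconditioner may vary and only has to
satisfy $\|I-TA\|_A\le\gamma<1$. If all $s$ initial Ritz values have passed
the $(s{+}1)$th eigenvalue, then the targeted Ritz value converges to one of
the first $s$ eigenvalues. Its asymptotic convergence factor is at most the
factor $q^2$ of the block iteration if the limit is simple, and at most
$q^{2/p}$ for multiplicity $p$. Neither bound can be improved in general.
Both follow from a nonasymptotic estimate whose constant is large, but
independent of the dimension and of all gaps among the first $s$ eigenvalues.
If only the targeted Ritz value has passed the $(s{+}1)$th eigenvalue, this
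estimate remains valid provided that the restart cycles exceed an explicit
length, which is again independent of those gaps.
\end{abstract}

\maketitle

\section{Introduction}

Preconditioned eigensolvers for large Hermitian matrices or matrix pairs
have two size parameters: the number of residuals that are preconditioned in
a step, and the number of Ritz vectors that are carried over to the next step.
The first one usually determines the cost. The two coincide in block gradient
iterations, so the theory of these iterations does not tell which of them is
responsible for the robustness against clustered eigenvalues.

To make the question concrete, let $A\in\RR^{n\times n}$ be symmetric positive
definite with eigenvalues $\la_1\le\cdots\le\la_n$, and let the
preconditioner $T$ satisfy
\begin{equation}\label{prec}
 \|I-TA\|_A\le\gamma<1.
\end{equation}
The block preconditioned gradient (BPG) iteration reads
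\begin{equation}\label{bpg}
 X^{(\ell+1)}\quad\xleftarrow{\mathrm{RR}[s]}\quad
 \spanl\{X^{(\ell)},\,Tr_1^{(\ell)},\ldots,Tr_s^{(\ell)}\}.
\end{equation}
Here $X^{(\ell)}$ consists of $s$ Ritz vectors with residuals $r_k^{(\ell)}$,
and the Rayleigh-Ritz procedure $\mathrm{RR}[s]$ selects Ritz vectors for the
$s$ smallest Ritz values. Cluster robustness is expressed by the convergence
factor $q_i^2$ for the $i$th Ritz value, where
\begin{equation}\label{convf}
 q_i=\frac{\kappa_i+\gamma(2-\kappa_i)}{(2-\kappa_i)+\gamma\kappa_i},\qquad
 \kappa_i=\frac{\la_i(\la_n-\la_{s+1})}{\la_{s+1}(\la_n-\la_i)}.
\end{equation}
The eigenvalues $\la_{i+1},\ldots,\la_s$ do not occur in it. If we keep all
$s$ Ritz vectors but use only the residual of the wanted one, we obtain
\begin{equation}\label{one}
 X^{(\ell+1)}\quad\xleftarrow{\mathrm{RR}[s]}\quad
 \spanl\{X^{(\ell)},\,Tr_i^{(\ell)}\}.
\end{equation}
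This is the generalized Davidson method with a thick restart after every
step. Practical versions restart after cycles of several steps and may keep
further vectors \cite{SSW,Sta}. We ask whether \eqref{convf} still applies.

\subsection{Known results}

For $s=1$, the sharp bound with the factor \eqref{convf} is due to Neymeyr
\cite{Ney}. Its extension to \eqref{bpg} in \cite{NZ} has $\la_{i+1}$ in place
of $\la_{s+1}$. Bounds containing $\la_{s+1}$ were derived for fixed step
sizes in \cite{BPK,ZN19}, and for sums of Ritz value errors of \eqref{bpg} by
Ovtchinnikov \cite{Ovt06}. Zhou and Neymeyr \cite{ZN23} give multi-step
estimates for individual Ritz values with the factor \eqref{convf}, where
$\gamma$ is replaced by a parameter measured along an auxiliary iteration.
All of these cluster robust estimates use the full block residual. The
conclusion of \cite{ZN23} observes that BPG need not be cluster robust for
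small block sizes, names restarted Davidson methods as a remedy, and calls
for an extension of the analysis. This is our starting point.

The benefit of thick restarts has long been attributed to deflation. Retained
Ritz vectors approximate nearby eigenvectors, and the corresponding
eigenvalues then cease to slow down the iteration; see Morgan \cite{Mor} and
Stathopoulos, Saad and Wu \cite{SSW}. The supporting theory concerns Krylov
subspaces. There all Ritz residuals are collinear, so that one residual serves
all Ritz vectors. A general preconditioner destroys this property, and the
untargeted Ritz vectors in \eqref{one} may remain inaccurate forever. The
effect of preconditioning on thick restarts is discussed in \cite{SS}.
For preconditioned Davidson methods, convergence was established in
\cite{CPS}, and the rate estimates in \cite{Ovt03} involve the gap between
the first eigenvalue and the next one. The analysis of the thick-restart
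method in \cite{WXS} is carried out for one retained Ritz vector.

Small block sizes are better understood without restarts and without
preconditioning. For Lanczos methods with random starting vectors, small gaps
within a cluster increase the number of steps only logarithmically
\cite{MMM,KS}. We are not aware of a published bound for \eqref{one}, or for
preconditioned Davidson methods with longer restart cycles, that contains
$\la_{s+1}$ and does not presuppose accurate untargeted Ritz vectors.

\subsection{Aim and overview}

We prove that cluster robustness is provided by the retained vectors. Assume
\eqref{prec}, and assume, as in the final-phase estimate of \cite{ZN23}, that
all $s$ initial Ritz values are smaller than $\la_{s+1}$. Then the following
holds for \eqref{one} and for every iteration with larger trial subspaces.
\begin{itemize}
\item The $i$th Ritz value converges to an eigenvalue $\la_j$ with
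$i\le j\le s$. If $\la_j$ is simple, the asymptotic convergence factor is at
most $q_j^2$. For multiplicity $p$ it is at most $q_j^{2/p}$.
\item Regardless of the gaps among $\la_1,\ldots,\la_s$, the relative residual
norm reaches a tolerance $\eps$ within
$\lceil(s\ln(1/\eps)+\ln C)/\ln(1/\bar q)\rceil$ steps. Here $\bar q<1$ is any
number above the factor \eqref{convf} evaluated with the $i$th initial Ritz
value in place of $\la_i$. The constant $C$ depends on $\bar q$, but not on
$\eps$, $n$, or these gaps.
\end{itemize}
Thus, for a simple eigenvalue, \eqref{one} achieves the asymptotic factor of
\eqref{bpg} with one application of the preconditioner per step instead of
$s$. The factor $s$ comes back only as far as a tight cluster has to be
resolved.

The assumption on the untargeted Ritz values cannot simply be omitted.
We show that it can be replaced by a lower bound on the length of the restart
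cycles. That bound is independent of the gaps among $\la_1,\ldots,\la_s$, and
the resulting factor approaches \eqref{convf} as the cycles become longer.

Our proof does not show that the untargeted Ritz vectors become accurate, and
does not need this. A step either improves some retained Ritz value
noticeably, which can happen only a limited number of times, or it reduces
the volume spanned by the shifted residuals of all retained vectors by almost
the factor \eqref{convf}.

Section 2 describes the class of iterations. Section 3 contains the volume
estimates, from which the main results are derived in Section 4. Section 5
gives examples on sharpness and on the role of the assumptions.

\section{Preliminaries}

As in \cite{ZN23}, we work with the problem
\begin{equation}\label{evp}
 Mv=\mu Av,\qquad M,A\in\CC^{n\times n}\ \mbox{Hermitian},\quad
 A\ \mbox{positive definite},
\end{equation}
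and seek the largest of its eigenvalues $\mu_1\ge\cdots\ge\mu_n$, where
$\mu_1>\mu_n$. The setting of the introduction corresponds to $M=I$ and
$\mu_k=1/\la_k$.

\subsection{Considered iteration}

Fix indices $1\le i\le s<n$. The columns of $V^{(\ell)}\in\CC^{n\times s}$ are
$A$-orthonormal Ritz vectors $v_k^{(\ell)}$ with Ritz values
$\theta_1^{(\ell)}\ge\cdots\ge\theta_s^{(\ell)}$. We consider all iterations
of the form
\begin{equation}\label{it}
 V^{(\ell+1)}\quad\xleftarrow{\mathrm{RR}[M,A,s]}\quad
 \cS^{(\ell)}\supseteq\spanl\big\{V^{(\ell)},\,
 T_\ell\big(Mv_i^{(\ell)}-\theta_i^{(\ell)}Av_i^{(\ell)}\big)\big\},
\end{equation}
where each $T_\ell$ satisfies \eqref{prec} and $\mathrm{RR}[M,A,s]$ selects
Ritz vectors for the $s$ largest Ritz values. Ties are resolved arbitrarily.
The matrices $T_\ell$ need not be Hermitian and may depend on the iterates.
We call the $i$th Ritz pair the \emph{target}.

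We say that \eqref{it} has \emph{cycles of length at least $m$} if its steps
can be divided into consecutive finite groups of at least $m$ steps such that
$\cS^{(\ell)}\subseteq\cS^{(\ell+1)}$ whenever $\ell$ and $\ell+1$ belong to
the same group. This holds for the Davidson method restarted with $s$ Ritz
vectors after every $m$ expansions, also if previous Ritz vectors are kept as
in GD$+k$ \cite{Sta}.

\subsection{Convergence measure and simplified notation}

We substitute
\begin{equation}\label{subst}
 H=\frac{A^{-1/2}MA^{-1/2}-\mu_nI}{\mu_1-\mu_n},\qquad
 Y^{(\ell)}=A^{1/2}V^{(\ell)},\qquad \cU^{(\ell)}=A^{1/2}\cS^{(\ell)},
\end{equation}
and keep the symbols $\mu_k$, $\theta_k^{(\ell)}$ for the transformed values.
The Euclidean norm of a residual of $H$ then equals
$\|Mv-\theta Av\|_{A^{-1}}/(\mu_1-\mu_n)$ in the original variables. The
preconditioner becomes $N_\ell=A^{1/2}T_\ell A^{1/2}$ with
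$\|I-N_\ell\|\le\gamma$. We write $P_{\cX}$ for the orthogonal projector onto
$\cX$, and $\preceq$ for the Loewner order.

\begin{remark}\label{set}
It suffices to study the following setting. The Hermitian matrix $H$ satisfies
$0\preceq H\preceq I$. The orthonormal columns $y_k^{(\ell)}$ of $Y^{(\ell)}$
are Ritz vectors, they span $\cY^{(\ell)}$, and
\begin{equation}\label{it2}
 Y^{(\ell+1)}\quad\xleftarrow{\mathrm{RR}[H,s]}\quad
 \cU^{(\ell)}\supseteq\cY^{(\ell)}.
\end{equation}
The residual $r^{(\ell)}=Hy_i^{(\ell)}-\theta_i^{(\ell)}y_i^{(\ell)}$ has
distance at most $\gamma\|r^{(\ell)}\|$ from $\cU^{(\ell)}$, that is,
\begin{equation}\label{angle}
 \|P_{\cU^{(\ell)}}r^{(\ell)}\|\ge\sqrt{1-\gamma^2}\;\|r^{(\ell)}\|.
\end{equation}
By the Courant-Fischer principles,
$\theta_k^{(\ell)}\le\theta_k^{(\ell+1)}\le\mu_k$, and all discarded Ritz
values are at most $\mu_{s+1}$.
\end{remark}

We measure convergence by the residual norm of the target. For a unit vector
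with Rayleigh quotient $\theta$ and residual $r$, some eigenvalue lies within
$\|r\|$ of $\theta$, and Temple's inequality gives
\begin{equation}\label{temple}
 (\mu_k-\theta)(\theta-\mu_{k+1})\le\|r\|^2\qquad(1\le k<n);
\end{equation}
see \cite{Par}. With $\kappa\in[0,1)$ and a slack parameter $\alpha\in(0,1)$
we associate
\begin{equation}\label{q}
 q=\frac{\kappa+\gamma(2-\kappa)}{(2-\kappa)+\gamma\kappa},\qquad
 q_\alpha=q+\alpha(1-q),\qquad
 \nu=\Big(\frac{80}{\alpha}\Big)^3\frac{s^2}{1-q}.
\end{equation}
The proofs also use $\psi$ and $\chi$, defined by
$e^{2\psi}=\frac{1+\gamma}{(1-\gamma)(1-\kappa)}$ and
$\chi=(1-\gamma^2)(1-\kappa)$. A direct calculation gives
\begin{equation}\label{ids}
 q=\tanh\psi,\qquad 1-q=\frac{2}{1+e^{2\psi}},\qquad
 1-q^2=\frac{4\chi}{(2-\kappa+\gamma\kappa)^2}\in[\chi,4\chi].
\end{equation}

\section{Approach and auxiliary terms}

Throughout this section we use the setting of Remark \ref{set} and fix a shift
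$t\in(0,1]$ and a number $\eps\in(0,1]$. For a subspace $\cX$ with orthonormal
basis matrix $X$, let $\varsigma_1\le\varsigma_2\le\cdots$ be the singular
values of $(tI-H)X$. They lie in $[0,1]$. We define the regularized volume
\begin{equation}\label{vol}
 \vol_t(\cX)=\prod_{k=1}^{\dim\cX}(\eps+\varsigma_k).
\end{equation}
Step $\ell$ is called \emph{admissible} for $(t,\eps)$ if
\begin{equation}\label{adm}
 \|P_{\cU^{(\ell)}}r^{(\ell)}\|\ge\sqrt{1-\gamma^2}\;\rho
 \quad\mbox{with}\quad
 \rho=\max\big\{\|r^{(\ell)}\|,\,|t-\theta_i^{(\ell)}|,\,\eps\big\}.
\end{equation}
By \eqref{angle}, this holds whenever $\|r^{(\ell)}\|$ is the largest of the
three numbers. Our aim is to show that admissible steps reduce
$\vol_t(\cY^{(\ell)})$ on average by the factor $q_\alpha$.

\subsection{An auxiliary inner product}

We consider a single step, omit the index $\ell$, and mark quantities of the
next iterate by a prime. The discarded Ritz vectors span the subspace
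$\cD=\cU\cap(\cY')^\perp$, which is orthogonal to both $\cY'$ and $H\cY'$. Let
\[
 \mu_{s+1}\le\sigma<\min\{\theta_s,t\},\qquad g=t-\sigma,\qquad 0<\eta\le1,
\]
and put $F=tI-H$, $J=H-\sigma I$,
\begin{equation}\label{W}
 B=JY(Y^*JY)^{-1}Y^*J,\qquad
 W=F+(1+\eta^{-2})B=gI+(B-J)+\eta^{-2}B.
\end{equation}
The matrices $B'$ and $W'$ are formed in the same way from $Y'$. Note that
$B=J$ on $\cY$, and that $B'=0$ and $W'=F$ on $\cD$. The progress of all
retained Ritz values is measured by
\begin{equation}\label{delta}
 \delta=\sum_{k=1}^s\ln\frac{\theta_k'-\sigma}{\theta_k-\sigma}\ge0.
\end{equation}
The splitting $J=B-(B-J)$ is the usual decomposition of an indefinite form
along a maximal positive subspace. The next lemma shows that $\delta$ controls
how much it changes.

\begin{lemma}\label{lmmetric}
With the above notation, the following statements hold:
\begin{itemize}
\item[(a)] $B\succeq0$ and $B-J\succeq0$. Hence $W\succeq gI+\eta^{-2}B$, and
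likewise for $B'$, $W'$.
\item[(b)] $|\det(Y'^*Y)|\ge e^{-\delta/2}$. Moreover,
$\|P_{\cY'}y\|\ge e^{-\delta/2}\|y\|$ for $y\in\cY$, and
$\|P_{\cD}z\|\ge e^{-\delta/2}\|z\|$ for $z\in\cU\cap\cY^\perp$.
\item[(c)] $y^*B'y\le e^{\delta}\,y^*Jy$ for $y\in\cY$.
\item[(d)] $W\preceq K^2W'$ with $K=\exp(\delta/2+\sqrt\delta/\eta)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $Z=Y(Y^*JY)^{-1/2}$, so that $Z^*JZ=I$ and $B=JZZ^*J$. Define $Z'$
analogously.

(a) Clearly $B\succeq0$. For $x\in\CC^n$, the vector $x_0=x-ZZ^*Jx$ satisfies
$Z^*Jx_0=0$ and $x^*(B-J)x=-x_0^*Jx_0$. If $x_0^*Jx_0>0$, then $J$ is positive
definite on the $(s{+}1)$-dimensional subspace $\spanl\{Z,x_0\}$. This
contradicts $\mu_{s+1}\le\sigma$.

(b) Since $\cY\subseteq\cY'\oplus\cD$, we can write $Z=Z'E+X$ with the columns
of $X$ in $\cD$. Then $E=Z'^*JZ$, and $Z^*JZ=I$ implies
\begin{equation}\label{EE}
 E^*E-I=-X^*JX=X^*(B'-J)X\succeq0.
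\end{equation}
Thus no singular value of $E$ is smaller than $1$. From
$Y'^*Y=(Y'^*JY')^{-1/2}E\,(Y^*JY)^{1/2}$ we get
$|\det(Y'^*Y)|=e^{-\delta/2}|\det E|$. This proves the first claim. Because
$|\det(Y'^*Y)|\le1$, it also proves
\begin{equation}\label{Enorm}
 \|E\|\le|\det E|\le e^{\delta/2}.
\end{equation}
The singular values of $Y'^*Y$ are at most $1$, so each of them is at least
$e^{-\delta/2}$. This gives the second claim. The third follows from
$\|Y'^*z\|\le\|(I-YY^*)Y'\|\,\|z\|\le(1-e^{-\delta})^{1/2}\|z\|$.

(c) For $y=Zc$ we have $y^*B'y=\|Ec\|^2$ and $y^*Jy=\|c\|^2$. Now use
\eqref{Enorm}.

(d) Write $e^{\delta/2}=\cosh\varphi$ with $\varphi\ge0$. For $x\in\CC^n$ let
$b=(x^*B'x)^{1/2}$ and $c=(x^*(B'-J)x)^{1/2}$. We have
$Z^*Jx=E^*Z'^*Jx-X^*(B'-J)x$, and $\|(B'-J)^{1/2}X\|\le\sinh\varphi$ by
\eqref{EE} and \eqref{Enorm}. Hence
\[
 x^*Bx\le(b\cosh\varphi+c\sinh\varphi)^2,\qquad
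 x^*(B-J)x\le(c\cosh\varphi+b\sinh\varphi)^2,
\]
where the second inequality follows from the first by subtracting
$x^*Jx=b^2-c^2$. The triangle inequality in $\RR^2$ yields
\[\begin{split}
 \big(x^*(W-gI)x\big)^{1/2}
 &\le\cosh\varphi\,\|(b/\eta,\,c)\|+\sinh\varphi\,\|(c/\eta,\,b)\|\\
 &\le(\cosh\varphi+\eta^{-1}\sinh\varphi)\,\big(x^*(W'-gI)x\big)^{1/2}.
\end{split}\]
The last factor in parentheses involving $\varphi$ is at most $K$, since
$\tanh^2\varphi=1-e^{-\delta}\le\delta$. As $K\ge1$, the claim follows.
\end{proof}

The matrix $W$ has the lower bound $g$ that exact deflation would give, but
its norm can be very large. Nevertheless the sharp steepest descent factor
survives for directions in the kernel of $B$. For $B=0$, the following lemma
is the classical Kantorovich-type inequality for inexact directions;
cf.~\cite{BH}.

\begin{lemma}\label{lmkant}
Let $F$ and $B$ be arbitrary Hermitian matrices with $B\succeq0$,
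$F+B\succeq gI$ and $F\preceq\Lambda I$, where $\eta>0$ and
$\Lambda\ge(1+\eta^2)g>0$. Put $W=F+(1+\eta^{-2})B$. Let $u,f$ be nonzero
vectors with $Bu=0$ and $\sin\angle(u,f)\le\gamma_0<1$. Then the angle $\phi$
between $f$ and $Fu$ in the inner product induced by $W^{-1}$ satisfies
\[
 \tan\phi\le\sinh\psi_0\quad\mbox{with}\quad
 e^{2\psi_0}=\frac{\Lambda}{g}\cdot\frac{1+\gamma_0}{1-\gamma_0}.
\]
\end{lemma}
\begin{proof}
As $Fu=Wu$, the angle $\phi$ is the $W$-angle between $W^{-1}f$ and $u$. We
may assume $\phi\neq0$. Scale $u$ and choose $w$ such that $X=[u,w]$ is a
$W$-orthonormal basis of $\spanl\{u,W^{-1}f\}$. Then
$\tan\phi=|w^*f|/|u^*f|$. Let $\Gamma=X^*X$. Splitting $w$ into a multiple of
$u$ and a vector orthogonal to $u$ shows that
\begin{equation}\label{tan}
 \tan\phi\le\frac{|\Gamma_{12}|+c_0\sqrt{\det\Gamma}}{\Gamma_{11}}
 \quad\mbox{with}\quad c_0=\frac{\gamma_0}{\sqrt{1-\gamma_0^2}}.
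\end{equation}
We have $X^*BX=\diag(0,b)$ with $b\ge0$, so the assumptions give
\[
 \Lambda^{-1}\diag\big(1,\,1-(1+\eta^{-2})b\big)\preceq\Gamma
 \preceq g^{-1}\diag\big(1,\,1-\eta^{-2}b\big).
\]
Since $\eta^{-2}/g\ge(1+\eta^{-2})/\Lambda$, the matrix
$\widetilde\Gamma=\Gamma+\diag(0,\eta^{-2}b/g)$ has its spectrum in
$[1/\Lambda,1/g]$. The bound in \eqref{tan} does not decrease if $\Gamma$ is
replaced by $\widetilde\Gamma$, and it is invariant under scaling. We scale
$\widetilde\Gamma$ to have eigenvalues $1\pm\xi$, where
$1\le(1+\xi)/(1-\xi)\le\Lambda/g$. Then $\widetilde\Gamma_{11}=1+x$ and
$|\widetilde\Gamma_{12}|=z$ with $x^2+z^2=\xi^2$. Let
\[
 Q=\frac{\xi+\gamma_0}{\sqrt{(1-\xi^2)(1-\gamma_0^2)}}
 =\sinh(\operatorname{artanh}\xi+\operatorname{artanh}\gamma_0)\le\sinh\psi_0.
\]
By the Cauchy-Schwarz inequality,
$z-Qx\le\xi\sqrt{1+Q^2}=Q-c_0\sqrt{1-\xi^2}$. Therefore
$\tan\phi\le(z+c_0\sqrt{1-\xi^2})/(1+x)\le Q$.
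\end{proof}

\subsection{Analysis via a fixed shift}

We return to the matrices in \eqref{W} and introduce a weighted counterpart of
the volume \eqref{vol}:
\[
 G=FW^{-1}F+\eta^2\eps^2I,\qquad \Omega=\det(Y^*GY)^{1/2}.
\]
The quantities $G'$ and $\Omega'$ are formed from $W'$ and $Y'$. The following
estimate is the core of the paper.

\begin{lemma}\label{lmstep}
Let $\sigma/t\le\kappa<1$, $\alpha\in(0,1)$ and $\eta=\alpha/40$, and use the
notation \eqref{q}. Then every admissible step satisfies
$\Omega'\le q_\alpha\,e^{\nu\delta}\,\Omega$.
\end{lemma}
\begin{proof}
Let $(\theta,y)$ be the target, $r$ its residual, and $P=P_{\cY'}$.

\emph{Step 1: the truncation is an orthogonal projection.}
We equip $\CC^n$ with the inner product induced by $(W')^{-1}$ and denote its
norm by $|\cdot|$. For a vector $f$, let $\pi(f)$ be the norm of its projection
onto $F\cD$ and $d(f)$ its distance from $F\cD$, both in this inner product.
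For $z\in\cD$ we have $(W')^{-1}Fz=z$ and $g\|z\|^2\le z^*Fz\le t\|z\|^2$. Thus
$\pi(f)=\max_{0\neq z\in\cD}|z^*f|/(z^*Fz)^{1/2}$, and
\begin{equation}\label{pi}
 t^{-1/2}\|P_{\cD}f\|\le\pi(f)\le g^{-1/2}\|P_{\cD}f\|.
\end{equation}
For $x\in\cU$, the vector $Fx-FPx$ lies in $F\cD$, and $FPx$ is orthogonal to
$F\cD$ because $z^*FPx=0$ for $z\in\cD$. Consequently
\begin{equation}\label{pyth}
 |FPx|=d(Fx),\qquad \|x\|_{G'}^2\ge\|Px\|_{G'}^2+\pi(Fx)^2\qquad(x\in\cU).
\end{equation}

\emph{Step 2: reduction to the target.}
Put $\omega=\|Py\|_{G'}/\|y\|_{G'}$. By \eqref{pyth}, all eigenvalues of the
pair $\big((PY)^*G'(PY),\,Y^*G'Y\big)$ lie in $[0,1]$, and the smallest one is
at most $\omega^2\le1$. Furthermore $PY=Y'(Y'^*Y)$, and $G'\preceq K^2G$ by
Lemma \ref{lmmetric}(d). Taking determinants and using Lemma
\ref{lmmetric}(b), we find
\begin{equation}\label{det}
 \Omega'\le e^{\delta/2}K^s\,\omega\,\Omega.
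\end{equation}

\emph{Step 3: steps with little progress.}
We claim that
\begin{equation}\label{claim}
 \delta\le\eta^2\chi\quad\Longrightarrow\quad\omega\le\tanh(\psi+15\eta).
\end{equation}
Let $\delta\le\eta^2\chi$, and recall that $\eta<1/40$ and $\chi\le1$. Put
$a=\theta-\sigma$, $v=P_{\cD}y$ and $u=P_{\cD}r$. The vector $P_{\cU}r$ is
orthogonal to $\cY$. Hence Lemma \ref{lmmetric}(b), \eqref{adm} and
$g/t\ge1-\kappa$ give
\begin{equation}\label{uv}
 \|v\|^2\le\delta,\qquad
 \|u\|^2\ge e^{-\delta}(1-\gamma^2)\rho^2\ge e^{-\delta}\chi\,t\rho^2/g.
\end{equation}
In particular, by \eqref{pi},
\begin{equation}\label{rho}
 \rho/\sqrt g\le e^{\delta/2}\,\pi(r)/\sqrt\chi.
\end{equation}

We first show that $\rho$ is small. We have $u=P_{\cD}(H-\theta I)v$, and the
compression of $\theta I-H$ to $\cD$ has its spectrum in $[0,\theta]$. Using
$y^*(H-\theta I)y=0$ and Lemma \ref{lmmetric}(b),(c), we obtain
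\[
 \|u\|^2\le\theta\,v^*(\theta I-H)v=\theta\big(y^*B'y-a\|Py\|^2\big)
 \le\theta a\,(e^{\delta}-e^{-\delta}).
\]
Here $\theta\le t(1+\rho/g)$ and $a\le g(1+\rho/g)$. A comparison with
\eqref{uv} gives
$\rho/g\le(1+\rho/g)\big((e^{2\delta}-1)/\chi\big)^{1/2}
\le\frac32\eta\,(1+\rho/g)$. Therefore $\rho\le2\eta g$, and
\begin{equation}\label{ag}
 1-2\eta\le a/g\le1+2\eta.
\end{equation}

Next we apply Lemma \ref{lmkant} to $F$, $B'$, $u$ and $f=r$, with
$\Lambda=(1+\eta^2)t$ and $\gamma_0^2=1-e^{-\delta}(1-\gamma^2)$. The angle
condition holds by \eqref{uv}. Since $\gamma_0\le\gamma+\eta$, we have
\[
 e^{2\psi_0}\le\frac{1+\eta^2}{1-\kappa}\cdot
 \frac{(1+\gamma_0)^2}{e^{-\delta}(1-\gamma^2)}
 \le(1+\eta^2)\,e^{\delta}(1+\eta)^2e^{2\psi}\le e^{2\psi+4\eta}.
\]
As $Fu\in F\cD$, it follows that
\begin{equation}\label{dr}
 d(r)\le\sinh(\psi+2\eta)\,\pi(r).
\end{equation}

It remains to pass from $r$ to $Fx$, where $x=(a/g)y$. From
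$Fy=(t-\theta)y-r$ and \eqref{pi}, \eqref{uv}, \eqref{rho}, \eqref{ag} we get
\begin{equation}\label{low}
 \pi(Fx)\ge(1-2\eta)\big(\pi(r)-\rho\sqrt{\delta/g}\,\big)
 \ge(1-2\eta)^2\pi(r)\ge e^{-5\eta}\pi(r).
\end{equation}
For the distance we use $Jy=ay+r$, which gives
\[
 Fx=-r+\frac{t-\theta}{g}\,Jy.
\]
The last term is small in the norm $|\cdot|$. Indeed, $Jy=By$, and
$BW^{-1}B\preceq\eta^2B$ by Lemma \ref{lmmetric}(a). Hence
$|Jy|\le K\eta\sqrt a$ by Lemma \ref{lmmetric}(d), where
$K\le\exp(1+\eta^2/2)<2.72$. Together with \eqref{pyth}, \eqref{ag},
$\eps\le\rho/\sqrt g$ and \eqref{rho}, this yields
\[\begin{split}
 \|Px\|_{G'}&\le d(Fx)+\eta\eps\|x\|
 \le d(r)+\big(K\sqrt{1+2\eta}+1+2\eta\big)\,\eta\rho/\sqrt g\\
 &\le d(r)+4\eta\,\pi(r)/\sqrt\chi.
\end{split}\]
By \eqref{ids} we have $1/\sqrt\chi\le2\cosh\psi$. Thus \eqref{dr} and
\eqref{low} imply
\[\begin{split}
 \|Px\|_{G'}&\le\big(\sinh(\psi+2\eta)+8\eta\cosh\psi\big)\,\pi(r)\\
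 &\le e^{5\eta}\sinh(\psi+10\eta)\,\pi(Fx)\le\sinh(\psi+15\eta)\,\pi(Fx).
\end{split}\]
In view of \eqref{pyth}, this proves \eqref{claim}.

\emph{Step 4: all steps.}
If $\delta\le\eta^2\chi$, then \eqref{claim}, the concavity of $\tanh$ and
\eqref{ids} give
\[
 \omega\le q+15\eta(1-q^2)\le q_\alpha-10\eta(1-q)\le q_\alpha e^{-\eta\chi}.
\]
If $\delta>\eta^2\chi$, we only use $\omega\le1$. In this case
$\ln(1/q_\alpha)\le(1-q)/\alpha\le\chi/(10\eta)$ shows that
$\ln(1/q_\alpha)+\eta\chi\le\chi/\eta\le\delta/\eta^3$. In both cases,
therefore, $\omega\le q_\alpha\exp(-\eta\chi+\delta/\eta^3)$. On the other
hand,
\[
 \ln\big(e^{\delta/2}K^s\big)\le s\delta+\frac{s\sqrt\delta}{\eta}
 \le s\delta+\eta\chi+\frac{s^2\delta}{4\eta^3\chi}.
\]
Inserting both bounds into \eqref{det} completes the proof, because
\[
 s+\frac1{\eta^3}+\frac{s^2}{4\eta^3\chi}\le\frac{2s^2}{\eta^3\chi}
 \le\frac{8s^2}{\eta^3(1-q)}=\nu.\qedhere
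\]
\end{proof}

The numbers $\delta$ telescope, so that Lemma \ref{lmstep} can be iterated.

\begin{lemma}\label{lmmulti}
Let $\mu_{s+1}\le\sigma<t$, $g=t-\sigma$, $\sigma/t\le\kappa<1$ and
$\alpha\in(0,1)$. If $\tau=\theta_s^{(\ell_0)}-\sigma>0$ and the steps
$\ell_0\le\ell<\ell_1$ are admissible, then
\[
 \vol_t(\cY^{(\ell_1)})\le\Big(\frac{100}{\alpha\sqrt{\tau g}}\Big)^s
 \Bigg(\prod_{k=1}^s
 \frac{\theta_k^{(\ell_1)}-\sigma}{\theta_k^{(\ell_0)}-\sigma}\Bigg)^{\nu}
 q_\alpha^{\ell_1-\ell_0}\,\vol_t(\cY^{(\ell_0)}).
\]
\end{lemma}
\begin{proof}
Let $\eta=\alpha/40$. For each iterate with $\ell\ge\ell_0$ we have
$\|B\|\le1/\tau$, and so $gI\preceq W\preceq3\eta^{-2}\tau^{-1}I$. This gives
$\frac13\eta^2\tau(F^2+\eps^2I)\preceq G\preceq g^{-1}(F^2+\eps^2I)$ and
\[
 (\eta^2\tau/6)^{s/2}\,\vol_t(\cY)\le\Omega\le g^{-s/2}\,\vol_t(\cY).
\]
Now apply Lemma \ref{lmstep} to each step and use $40\sqrt6<100$.
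\end{proof}

\subsection{Analysis of restart cycles}

We now drop the assumption $\theta_s>\mu_{s+1}$. First we show that a
Rayleigh-Ritz extraction cannot increase the volume by much, however large
the trial subspace is.

\begin{lemma}\label{lmcrude}
Let $0<h\le1$ and $\cX\subseteq\cU$. Let $\cX'$ be spanned by some vectors of
an orthonormal Ritz basis of $\cU$, and let the remaining ones have Ritz
values at most $t-h$. If $\cX$ and $\cX'$ have dimension at most $s$, then
$\vol_t(\cX')\le(8/h)^s\,\vol_t(\cX)$.
\end{lemma}
\begin{proof}
Extend the two lists of singular values $\varsigma_k$, $\varsigma_k'$ to
length $s$ by appending ones. This multiplies each volume by a factor in
$[1,2^s]$. So it suffices to prove $\varsigma_k'\le4\varsigma_k/h$, which is
clear if $\varsigma_k\ge h/2$. Otherwise $\cX$ has a $k$-dimensional subspace
whose unit vectors $x$ satisfy $\|Fx\|\le\varsigma_k<h/2$, where $F=tI-H$. For
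$v=x-P_{\cX'}x$ we have $h\|v\|^2\le v^*Fv=v^*Fx$, so that
$\|v\|\le\varsigma_k/h<1/2$. Hence $\|P_{\cX'}x\|\ge1/2$ and
$\|FP_{\cX'}x\|\le2\varsigma_k/h$. The Courant-Fischer principles give the
claim.
\end{proof}

Within a cycle the iteration stays in the last trial subspace of that cycle.
We can therefore damp $H$ outside this subspace. Eigenvalues that the cycle
has not detected then disappear, and Lemma \ref{lmmulti} becomes applicable.
For $\theta_i^{(0)}>\mu_{s+1}$ and $\alpha\in(0,1)$ we define
\begin{equation}\label{par}
\begin{gathered}
 \kappa=\frac{\mu_{s+1}}{\theta_i^{(0)}},\qquad
 g_0=\theta_i^{(0)}-\mu_{s+1},\qquad h=\frac{\alpha g_0}{12s},\\
 m_0=\Big\lceil\frac{18\,s\ln(1/h)}{\alpha(1-q)}\Big\rceil,\qquad
 C_0=\big((8/h)^s\alpha^{-2m_0}\big)^{2+100\nu s/h},
\end{gathered}
\end{equation}
where $q$ and $\nu$ are given by \eqref{q}.

\begin{lemma}\label{lmcycle}
Let $\mu_{s+1}<\theta_i^{(0)}\le t$, and let \eqref{it2} have cycles of length
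at least $m_0$. If the steps $L_0\le\ell<L_1$ are admissible, then
$\vol_t(\cY^{(L_1)})\le C_0\,q_\alpha^{L_1-L_0}\,\vol_t(\cY^{(L_0)})$.
\end{lemma}
\begin{proof}
By subdividing the cycles, we split these steps into windows
$\ell_0\le\ell<\ell_1$ with nested trial subspaces, such that all windows have
length $m=\ell_1-\ell_0\le2m_0$ and at most two of them have $m<m_0$. Call a
window \emph{quiet} if $m\ge m_0$ and
\[
 \sum_{j=1}^s\big(\theta_j^{(\ell_1)}-\theta_j^{(\ell_0)}\big)
 \le\frac{h}{100\nu}.
\]
The sum of the Ritz values increases by at most $s$ in total. So at most
$2+100\nu s/h$ windows are not quiet. For each of these, Lemma \ref{lmcrude}
with $\cU=\cU^{(\ell_1-1)}$ shows that the volume is multiplied by at most
$(8/h)^s\le(8/h)^s\alpha^{-2m_0}q_\alpha^m$. It remains to prove that a quiet
window multiplies the volume by at most $q_\alpha^m$.

Let $\cU=\cU^{(\ell_1-1)}$ belong to a quiet window. At most $s$ Ritz values
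in $\cU$ exceed $\mu_{s+1}$, and the first $i$ of them exceed $\mu_{s+1}+3sh$.
Hence $(\mu_{s+1},\mu_{s+1}+3sh]$ contains an interval $(a,a+3h]$ without such
Ritz values. Let $k$ be the number of Ritz values in $\cU$ above $a$. Then
$i\le k\le s$, and $\theta_k^{(\ell_0)}>a+2h$ because the window is quiet. Put
\[
 \cX^{(\ell)}=\spanl\{y_1^{(\ell)},\ldots,y_k^{(\ell)}\},\qquad
 S=P_{\cU}+h(I-P_{\cU}),\qquad \widehat H=SHS,\qquad \sigma=a+h.
\]
We have $0\preceq\widehat H\preceq I$. The eigenvalues of $\widehat H$ are
those of $H^{1/2}S^2H^{1/2}\preceq H^{1/2}P_{\cU}H^{1/2}+h^2I$. The nonzero
eigenvalues of $H^{1/2}P_{\cU}H^{1/2}$ are Ritz values of $H$ in $\cU$. So the
$(k{+}1)$th largest eigenvalue of $\widehat H$ is at most $a+h^2\le\sigma$.

For $x\in\cU$ and $z\in\RR$ it holds that $(\widehat H-zI)x=S(H-zI)x$. This has
three consequences. First, $H$ and $\widehat H$ have the same Ritz pairs in
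all subspaces of $\cU$, so the subspaces $\cX^{(\ell)}$ in the window obey
\eqref{it2} with $\widehat H$ and $k$ in place of $H$ and $s$. Second, the
target residual becomes $Sr^{(\ell)}$. Its projection onto $\cU^{(\ell)}$ is
unchanged and its norm is not larger, so the steps remain admissible. Third,
the volumes $\widehat{\vol}_t$ formed with $\widehat H$ satisfy
$h^s\vol_t(\cX^{(\ell)})\le\widehat{\vol}_t(\cX^{(\ell)})
\le\vol_t(\cX^{(\ell)})$.

Since $t-\sigma\ge(1-\alpha/4)(t-\mu_{s+1})$, we may apply Lemma \ref{lmmulti}
to $\widehat H$ with the slack $\alpha/4$ and with $\widehat\kappa$ defined by
$1-\widehat\kappa=(1-\alpha/4)(1-\kappa)$. By \eqref{ids}, the corresponding
quantities satisfy $1-\widehat q\ge(1-\alpha/4)(1-q)$, and so
\[
 \widehat\nu\le100\nu,\qquad
 \widehat q_{\alpha/4}\le q_\alpha-\tfrac12\alpha(1-q)
 \le q_\alpha e^{-\alpha(1-q)/2}.
\]
Both $t-\sigma$ and $\theta_k^{(\ell_0)}-\sigma$ are at least $h$. As the
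window is quiet, the $\widehat\nu$th power of the product in Lemma
\ref{lmmulti} is at most $e$. Finally, Lemma \ref{lmcrude}, with the trial
subspace taken as $\cY^{(\ell_0)}$ and $\cY^{(\ell_1)}$ respectively, gives
\[
 \vol_t(\cX^{(\ell_0)})\le(8/h)^s\,\vol_t(\cY^{(\ell_0)}),\qquad
 \vol_t(\cY^{(\ell_1)})\le(8/h)^s\,\vol_t(\cX^{(\ell_1)}).
\]
Collecting the factors and using $h\le\alpha/12$ and $m\ge m_0$, we obtain
\[
 \frac{\vol_t(\cY^{(\ell_1)})}{\vol_t(\cY^{(\ell_0)})}
 \le e\Big(\frac{25600}{\alpha h^4}\Big)^s\,\widehat q_{\alpha/4}^{\,m}
 \le h^{-9s}e^{-\alpha(1-q)m/2}\,q_\alpha^m\le q_\alpha^m.\qedhere
\]
\end{proof}

\section{Main results}

The target may pass several eigenvalues before it settles, so one fixed shift
is not sufficient. We let the shift follow the target. The cost of moving it
turns out to be compensated by the lower bound for the final volume. This
leads to Theorem \ref{thm1}, whose consequences for \eqref{it} are collected
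in Theorem \ref{thm2}.

\begin{theorem}\label{thm1}
In the setting of Remark \ref{set}, let $\theta_i^{(0)}>\mu_{s+1}$ and
$\alpha\in(0,1)$, and use the notation \eqref{q}, \eqref{par}. Assume one of
the following conditions:
\begin{itemize}
\item[(A)] $\tau=\theta_s^{(0)}-\mu_{s+1}>0$.
\item[(B)] The iteration has cycles of length at least $m_0$.
\end{itemize}
Then, for every $L\ge0$, the smallest residual norm
$\varrho_L=\min_{0\le\ell\le L}\|r^{(\ell)}\|$ satisfies
\begin{equation}\label{main}
 \prod_{k=1}^s\Big(\varrho_L+
 \dist\big(\mu_k,\,[\theta_i^{(0)},\theta_i^{(L)}]\big)\Big)
 \le C\,q_\alpha^L,
\end{equation}
where
\[
 C=\begin{cases}
 \displaystyle\Big(\frac{200}{\alpha\tau^2}\Big)^{s(s+2)}
 \prod_{k=1}^s\bigg(\frac{\mu_k-\mu_{s+1}}{\theta_k^{(0)}-\mu_{s+1}}\bigg)^{\nu}
 &\mbox{under {\rm(A)}},\\[3ex]
 \big((2/g_0)^sC_0\big)^{s+2}&\mbox{under {\rm(B)}}.
 \end{cases}
\]
\end{theorem}
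\begin{proof}
If $\varrho_L=0$, then some $\theta_i^{(\ell)}$ equals one of
$\mu_1,\ldots,\mu_s$, and the left-hand side of \eqref{main} vanishes.
Otherwise we take $\eps=\varrho_L\in(0,1]$.

Let $t_0<\cdots<t_p$ be the endpoints of $[\theta_i^{(0)},\theta_i^{(L)}]$
together with the eigenvalues in this interval. Then $p\le s+1$. Assign each
step $\ell<L$ to the point $t_j$ nearest to $\theta_i^{(\ell)}$, choosing the
smaller one in case of a tie. This point is at least as close to
$\theta_i^{(\ell)}$ as any eigenvalue. Hence
$|t_j-\theta_i^{(\ell)}|\le\|r^{(\ell)}\|$, and the step is admissible for
$(t_j,\eps)$. Since $\theta_i^{(\ell)}$ is nondecreasing, there are indices
$0=L_0\le\cdots\le L_{p+1}=L$ such that the steps assigned to $t_j$ are
$L_j\le\ell<L_{j+1}$. Lemma \ref{lmmulti} with $\sigma=\mu_{s+1}$, or Lemma
\ref{lmcycle}, now gives
\begin{equation}\label{epoch}
 \vol_{t_j}(\cY^{(L_{j+1})})\le c_j\,q_\alpha^{L_{j+1}-L_j}\,
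 \vol_{t_j}(\cY^{(L_j)})
 \quad\mbox{with}\quad
 \Big(\frac{2}{g_0}\Big)^{s(p+1)}\prod_{j=0}^pc_j\le C.
\end{equation}
Under (A) we have used $t_j-\mu_{s+1}\ge g_0\ge\tau$ and the fact that the
products of Ritz value ratios telescope.

Next we change the shift. Let $t\in[\theta_i^{(0)},1]$, and let $\cY$ be any
subspace of dimension $s$. Its ordered singular values $\varsigma_k$ dominate
the $s$ smallest of the numbers $|t-\mu_1|,\ldots,|t-\mu_n|$. These numbers are
at most $1$, and $|t-\mu_k|\ge g_0$ for $k>s$. After renumbering the singular
values, we therefore have
\begin{equation}\label{svlow}
 \eps+\varsigma_k\ge g_0\big(\eps+|t-\mu_k|\big),\qquad k=1,\ldots,s.
\end{equation}
Replacing $t=t_j$ by $t'=t_{j+1}$ changes each singular value by at most
$t'-t$. Thus
\[
 \frac{\vol_{t'}(\cY)}{\vol_t(\cY)}
 \le g_0^{-s}\prod_{k=1}^s\Big(1+\frac{t'-t}{\eps+|t-\mu_k|}\Big).
\]
No eigenvalue lies strictly between $t$ and $t'$. The $k$th factor is at most
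$2$ if $\mu_k\ge t'$, and it equals $(\eps+t'-\mu_k)/(\eps+t-\mu_k)$ if
$\mu_k\le t$. With $\Psi(t)=\prod_{k=1}^s(\eps+\max\{t-\mu_k,0\})$, this means
\begin{equation}\label{shift}
 \frac{\vol_{t_{j+1}}(\cY)}{\Psi(t_{j+1})}
 \le\Big(\frac{2}{g_0}\Big)^s\,\frac{\vol_{t_j}(\cY)}{\Psi(t_j)}.
\end{equation}

We apply \eqref{epoch} and \eqref{shift} alternately. At the beginning we use
$\vol_{t_0}(\cY^{(0)})\le2^s$, and at the end we use \eqref{svlow} for
$t=t_p$. The result is
\[
 \frac{\Psi(t_0)}{\Psi(t_p)}\prod_{k=1}^s\big(\eps+|t_p-\mu_k|\big)
 \le C\,q_\alpha^L.
\]
The contribution of $\mu_k$ to the left-hand side is $\eps+t_0-\mu_k$ if
$\mu_k<t_0$, it is $\eps$ if $t_0\le\mu_k\le t_p$, and it is $\eps+\mu_k-t_p$
if $\mu_k>t_p$. This proves \eqref{main}.
\end{proof}

\begin{remark}\label{remC}
Under (A), the product in $C$ is at most $\tau^{-s\nu}$, so that
\[
 \ln C=O\Big(\frac{s^3}{\alpha^3(1-q)}\ln\frac{2}{\tau}\Big)
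\]
with an absolute constant. In particular, a small distance $\tau$ between the
last Ritz value and $\mu_{s+1}$ adds only logarithmically many steps. Under
(B), $\ln C$ is bounded by a polynomial in $s$, $1/\alpha$, $1/(1-q)$ and
$1/g_0$. Neither these bounds nor $m_0$ depend on $n$ or on the gaps among
$\mu_1,\ldots,\mu_s$. The numerical constants have not been optimized and are
too large for predicting actual step numbers.
\end{remark}

We now return to the original variables.

\begin{theorem}\label{thm2}
Consider the iteration \eqref{it} for the problem \eqref{evp} with
$\theta_i^{(0)}>\mu_{s+1}$. For $t>\mu_{s+1}$, let $q(t)$ and $q_\alpha(t)$ be
given by \eqref{q} with
\[
 \kappa=\frac{\mu_{s+1}-\mu_n}{t-\mu_n}.
\]
Let $\alpha\in(0,1)$. Assume that {\rm(A)} $\theta_s^{(0)}>\mu_{s+1}$, or that
{\rm(B)} the iteration has cycles of length at least
\[
 m_0=\Bigg\lceil\frac{18\,s}{\alpha\big(1-q(\theta_i^{(0)})\big)}\,
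 \ln\frac{12\,s\,(\mu_1-\mu_n)}{\alpha\,(\theta_i^{(0)}-\mu_{s+1})}\Bigg\rceil.
\]
Put $\bar q=q_\alpha(\theta_i^{(0)})$, and let $C$ be the constant of Theorem
\ref{thm1} after the substitution \eqref{subst}. Then the following statements
hold:
\begin{itemize}
\setlength\itemsep{1ex}
\item[(a)] For each $\eps\in(0,1)$ there is an index
$\ell\le\big\lceil(s\ln(1/\eps)+\ln C)/\ln(1/\bar q)\big\rceil$ with
\[
 \big\|Mv_i^{(\ell)}-\theta_i^{(\ell)}Av_i^{(\ell)}\big\|_{A^{-1}}
 \le\eps\,(\mu_1-\mu_n).
\]
\item[(b)] Let $\mu_i$ be simple and $\theta_i^{(0)}>\mu_{i+1}$. Put
$d_k=\dist(\mu_k,[\theta_i^{(0)},\mu_i])/(\mu_1-\mu_n)$. Then, for all $L$,
\[
 \frac{\mu_i-\theta_i^{(L)}}{\theta_i^{(L)}-\mu_{i+1}}
 \le\Bigg(\frac{C}{d_{i+1}\prod_{k\le s,\,k\neq i}d_k}\Bigg)^2\,\bar q^{\,2L}.
\]
\item[(c)] The Ritz values $\theta_i^{(\ell)}$ converge to an eigenvalue
$\mu_j$ with $i\le j\le s$. If $\mu_j$ has multiplicity $p$, then
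\begin{equation}\label{asym}
 \limsup_{\ell\to\infty}\big(\mu_j-\theta_i^{(\ell)}\big)^{1/\ell}\le
 \begin{cases}
 q(\mu_j)^{2/p}&\mbox{under {\rm(A)}},\\[.5ex]
 q_\alpha(\mu_j)^{2/p}&\mbox{under {\rm(B)}}.
 \end{cases}
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
We use the substitution \eqref{subst}.

(a) The estimate \eqref{main} implies $\varrho_L^s\le C\bar q^{\,L}$.

(b) Since $\theta_i^{(L)}\le\mu_i$, the estimate \eqref{main} gives
$\varrho_L\prod_{k\le s,\,k\neq i}d_k\le C\bar q^{\,L}$. At an index
$\ell\le L$ where $\varrho_L$ is attained, \eqref{temple} bounds the ratio
$(\mu_i-\theta_i^{(\ell)})/(\theta_i^{(\ell)}-\mu_{i+1})$ by
$(\varrho_L/d_{i+1})^2$. This ratio is nonincreasing in $\ell$.

(c) The hypotheses remain valid, with the same $\alpha$, if the iteration is
started at a later index $\ell_0$. Under (B) we take $\ell_0$ at the beginning
of a cycle and note that $m_0$ is nonincreasing as a function of
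$\theta_i^{(0)}$. By (a) we conclude that $\liminf\|r^{(\ell)}\|=0$. So the
limit of the monotone sequence $\theta_i^{(\ell)}$ is an eigenvalue
$\mu_j\in(\mu_{s+1},\mu_i]$.

For large $\ell_0$, all eigenvalues different from $\mu_j$ have distance at
least some $d>0$ from $[\theta_i^{(\ell_0)},\mu_j]$. Let $\varrho$ be the
smallest residual norm for $\ell_0\le\ell\le\ell_0+L$. Theorem \ref{thm1},
\eqref{temple} and monotonicity give
\[
 \varrho^{\,p}d^{\,s-p}\le C'\,q_\alpha(\theta_i^{(\ell_0)})^L,\qquad
 \mu_j-\theta_i^{(\ell_0+L)}\le\varrho^2/d,
\]
with $C'$ independent of $L$. Letting first $L\to\infty$ and then
$\ell_0\to\infty$ proves the bound $q_\alpha(\mu_j)^{2/p}$. Under (A) the
slack $\alpha$ is arbitrary, and we let $\alpha\to0$.
\end{proof}

\begin{remark}
For $M=I$, the number $q(\mu_j)$ is the factor $q_j$ from \eqref{convf}. The
limit in (c) is $\mu_i$ as soon as $\theta_i^{(\ell)}>\mu_{i+1}$ for some
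$\ell$. Other limits cannot be excluded, since \eqref{one} is stationary when
the target is an eigenvector.
\end{remark}

\begin{remark}
The trial subspaces may contain arbitrary further vectors. For a Davidson
method that preconditions the first $b\le s$ residuals, Theorem \ref{thm2}
can therefore be applied to each $i\le b$. Moreover, if
$\theta_k^{(0)}>\mu_{k+1}$ for some $k$ with $i\le k<s$, then the first $k$
Ritz vectors form an iteration of the type \eqref{it}, and case (A) applies
with $k$ in place of $s$.
\end{remark}

\section{Examples}

The following examples are treated analytically. All of them use the smallest
possible trial subspaces $\cU^{(\ell)}=\spanl\{Y^{(\ell)},Nr^{(\ell)}\}$ with
a fixed diagonal preconditioner $N$. The first one is the familiar worst case
of steepest descent, cf.~\cite{Ney}, and serves as a building block.

\textbf{Example I.}
Let $0<\kappa<1$, let $q$ be given by \eqref{q}, and take $s=i=1$,
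\[
 H_0=\diag(1,\kappa,0),\qquad N_0=\diag(1,\,1-\gamma,\,1+\gamma).
\]
Write the iterate as a multiple of $(1,x)$ with small $x\in\RR^2$. Put
$D=\diag(1-\kappa,1)$ and $E=\diag(1-\gamma,1+\gamma)$. The Ritz value error
$\la=1-\theta$ is of order $\|x\|^2$, and the trial subspace is spanned by
$(1,x)$ and $(0,z)$ with $z=E(D-\la I)x+\la x$. The next iterate has
$x'\in x+\spanl\{z\}$ and satisfies $z^T(D-\la'I)x'=0$, where
$0\le\la'\le\la$. In the variable $w=E^{1/2}Dx$, and with
$ED=\diag(c_1,c_2)$, this gives
\[
 w'=\frac{(c_2-c_1)\,w_1w_2}{c_1w_1^2+c_2w_2^2}\,(w_2,\,-w_1)+O(\|w\|^3).
\]
For $|w_1|=|w_2|$, the scalar factor has modulus
$(c_2-c_1)/(c_2+c_1)=q\in(0,1)$. As long as $\|w\|$ and
$\big|\ln|w_1/w_2|\big|$ are small, a step multiplies the former by a factor
close to $q$ and changes the latter by $O(\|w\|^2)$. These changes sum to
$O(\|w^{(0)}\|^2)$. By induction, for any $\widetilde q\in(0,q)$ and a
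sufficiently small nonzero start with $w_1=w_2$, the ratio $|w_1/w_2|$ stays
close to $1$, and
\begin{equation}\label{ex}
 \|r^{(\ell)}\|\ge c\,\widetilde q^{\,\ell},\qquad
 1-\theta^{(\ell)}\ge c\,\widetilde q^{\,2\ell}
\end{equation}
hold for all $\ell$ with some $c>0$.

\textbf{Example II.}
Let $1\le p\le s$. Let $H$ be the direct sum of $p$ copies of $H_0$ and of
$\frac12(1+\kappa)I_{s-p}$, and let $N$ be the direct sum of $p$ copies of
$N_0$ and of $I_{s-p}$. Then $\mu_1=1$ has multiplicity $p$, and
$\mu_{s+1}=\kappa$. We start with the vector of Example I in each copy and
with the $s-p$ eigenvectors for $\frac12(1+\kappa)$. Condition (A) holds.

Take $i=p$ and choose each Ritz vector within one summand. Every step then
advances one of the least advanced copies as in Example I. So the target in
step $\ell$ is the iterate of Example I with index $\lfloor\ell/p\rfloor$. By
\eqref{ex}, the factor $q(\mu_j)^{2/p}$ in \eqref{asym} cannot be lowered for
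any $s$ and $p$. The case $p=s$ shows that the leading term of the step bound
in Theorem \ref{thm2}(a) is sharp up to the slack $\alpha$. For $p>1$ the
example concerns the last index of the multiple eigenvalue. We do not claim
that the exponent $2/p$ is sharp for the other indices.

\textbf{Example III.}
Let $s\ge2$, $i=1$, $\gamma=0$ and $\frac23<\kappa<1$. Let $H$ be the direct
sum of $H_0$ and $\frac23I_{s-1}$, so that $\mu_2=\kappa$ and
$\mu_{s+1}=\frac23$. We start with the vector of Example I and the $s-1$
eigenvectors for $\frac23$. Then $\theta_s^{(0)}=\mu_{s+1}$, and (A) just
fails.

The second Ritz value produced in a step of Example I is at most the Rayleigh
quotient of $(0,z)$, which is close to $\kappa/2<\frac23$. It is therefore
always discarded, and the target runs through the iterates of Example I. Its
convergence factor is close to $(\kappa/(2-\kappa))^2$, which tends to $1$ as
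$\mu_2\to\mu_1$, whereas $q(\mu_1)^2=1/4$. Thus the theorems are false if both
(A) and (B) are omitted. By case (B), a cycle length that stays bounded as
$\kappa\to1$ removes this slowdown.

\section*{Conclusion}

The cluster robust convergence factor of block preconditioned gradient
iterations does not require a block of residuals. One preconditioned residual
per step and $s$ retained Ritz vectors give the same asymptotic factor for a
simple eigenvalue, once all retained Ritz values have passed the $(s{+}1)$th
eigenvalue. If only the target has passed it, sufficiently long restart cycles
give nearly the same factor. Gaps among the first $s$ eigenvalues enter only
through the product in \eqref{main}, and so they affect the number of steps
only logarithmically. This justifies the deflation interpretation of thick
restarts for general preconditioners, without any convergence of the
untargeted Ritz vectors.

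The constants $C$ and $m_0$ are probably far from optimal. Furthermore, the
factor obtained here is of steepest descent type. It does not reflect the
additional acceleration expected from long cycles or locally optimal restarts
with a fixed preconditioner.

\end{document}
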